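# Cover's Problem for the Erasure Relay Channel with a Two-Way Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the erasure relay channel, a relay and a destination hear a source through independent erasure channels, and the relay has a noiseless link to the destination. The smallest link rate at which the two nodes perform like a single receiver is known: it pays for the symbols that the destination lacks and for the relay's entire erasure pattern. We ask what this threshold becomes when the rate may be divided between the two directions of the link, over any number of rounds. We prove a closed-form lower bound for all codes and protocols. It is the exact threshold whenever the direct link erases with probability at most 1/2. For noisier direct links we do not find the exact threshold, but we prove two further results. For fixed erasure probabilities and a growing alphabet, the saving due to interaction vanishes. For the binary alphabet, our lower bound is tight within a universal constant factor. The scheme behind the last result splits the decoding of a polar transform between the two nodes. It improves on the one-way threshold by an unbounded factor as a common erasure probability tends to one.

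## I. Introduction

In the relay channel of van der Meulen [1], a third node helps a source to reach its destination. The channel is called primitive when this help travels over a separate noiseless link of rate $C_{\rm RD}$ [2]. The classical strategies, due to Cover and El Gamal [3], are decode-and-forward and compress-and-forward.

Mondelli, Hassani and Urbanke [4] improved on both by a chaining construction, which moves part of the link budget from one block to another. Their running example is the binary erasure relay channel, with erasure probabilities $\varepsilon_{\rm SR}$ at the relay and $\varepsilon_{\rm SD}$ at the destination. They note that compress-and-forward attains the rate $1-\varepsilon_{\rm SR}\varepsilon_{\rm SD}$ of full cooperation once

$$C_{\rm RD}\ge \varepsilon_{\rm SD}(1-\varepsilon_{\rm SR})+h_2(\varepsilon_{\rm SR}).$$

The first term carries information about the message. The second only describes which symbols the relay received, and it is often the larger one.

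Finding the smallest link rate that gives full cooperation is known as Cover's problem [5]. It was solved for Gaussian channels in [6] and for broad classes of discrete channels in [7], [8]. By [7], no one-way scheme improves on the threshold above.

Here we let the link budget move between *directions*. The destination may talk back, and every bit is charged to the same total $C_{\rm RD}$. Draper, Frey and Kschischang [9] studied such conversations when both nodes want the message, and showed on erasure channels that several rounds can help. Further schemes appear in [10], [11]. We know of no earlier converse for the two-way threshold beyond the cut-set bound.

Our main contribution is such a converse. It is tight when $\varepsilon_{\rm SD}\le 1/2$. In that range, $h_2(\varepsilon_{\rm SR})$ is replaced by the rate that Ma and Ishwar [12] found for computing the AND of independent bits. The converse does not follow from their work, because the nodes need only decode a codeword, and the code can be designed to make this cheap. Indeed, we give a scheme based on the polar transform [13] that exploits this freedom on very noisy binary channels.

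Section II states the model and the known bounds. Section III contains our theorem and its proof. Section IV evaluates the bounds, and Section V lists what remains open.

## II. Existing Upper and Lower Bounds

Logarithms are to base 2, and $h_2$ is the binary entropy. We write $a=\varepsilon_{\rm SR}$ and $b=\varepsilon_{\rm SD}$, and assume $0<a,b<1$. The input alphabet has $q\ge2$ letters, and $?$ denotes an erasure.

The source maps a uniform message to a word $X$ of length $n$. The relay observes $Z$ and the destination observes $Y$. All erasures are independent of each other and of $X$.

The two nodes then exchange at most $nC_{\rm RD}$ bits. The previous bits determine who speaks next, and each bit is a function of the previous bits and of the speaker's observation. Randomization does not help, since the coins can be fixed. The destination decodes from $Y$ and the transcript $\Pi$. A rate is achievable if the average error probability can be made to vanish.

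The *combined observation* shows a symbol whenever at least one node received it. It is the output of an erasure channel of capacity

$$C_\infty=(1-ab)\log q .$$

The *threshold* $T$ is the infimum of the values of $C_{\rm RD}$ for which every rate below $C_\infty$ is achievable.

### A. Cut-Set Bound

Every achievable rate satisfies $R\le\min\{(1-b)\log q+C_{\rm RD},\,C_\infty\}$. Hence $T\ge b(1-a)\log q$.

### B. One-Way Threshold

Compress-and-forward gives

$$T\le T_1:=b(1-a)\log q+h_2(a). \tag{1}$$

Suppose that only the relay speaks. For conditionally independent outputs and a direct channel of full row rank, the threshold equals that of compress-and-forward [7, Theorem 4]. For the erasure relay channel this is $T_1$, because a description that loses nothing when the destination sees an erasure must determine the relay's symbol.

### C. Interactive Computation

We use the following coding theorem [14, Theorem 1], in which $Y$ and $Z$ are single letters. Let $U=(U_1,\dots,U_k)$ be finite random variables. Suppose that each is generated from the previous ones and from the observation of the node that speaks in that round, and that $f(Y,Z)$ is determined by $(Y,U)$. Then, on i.i.d. copies of $(Y,Z)$, the holder of $Y$ can compute $f$ in all positions with vanishing block error probability at any total rate above

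$$I(U;Z\mid Y)+I(U;Y\mid Z). \tag{2}$$

For $u,v\in[0,1]$, let $s\le t$ be the numbers $\min\{u,1-u\}$ and $\min\{v,1-v\}$ in increasing order. Define

$$J(u,v)=h_2(s)+s\big[h_2(t)+\log t+(1-2t)\log e\big], \tag{3}$$

with $J=0$ if $s=0$.

This function comes from [12]. Suppose that two terminals hold independent i.i.d. Bernoulli$(u)$ and Bernoulli$(v)$ sequences, and that the second terminal wants their bitwise AND. With no limit on the number of rounds, the optimal total rate is $J(u,v)$ for $v\le1/2$ and $h_2(u)$ for $v\ge1/2$.

## III. Main Result

**Theorem 1.** *Consider the $q$-ary erasure relay channel with a two-way link, and set*

$$L=b(1-a)\log q+J(a,b).$$

*(i) Every achievable rate $R$ satisfies*

$$C_{\rm RD}\ge R-(1-b)\log q+J(a,b)-5\,(C_\infty-R)^{1/4}. \tag{4}$$

*In particular, $T\ge L$.*

*(ii) If $b\le1/2$, then $T=L$. If $a\le 1/2$, then $T\le L+a(1-b)\log q$.*

*(iii) If $b>1/2$, then*

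$$T_1-\frac{7}{(1-b)^{1/2}(\log q)^{1/4}}\le T\le T_1 .$$

*(iv) If $q=2$, then $T\le56L$ for all $a,b$. If moreover $a,b>1/2$, then*

$$T\le(1-a)\Big(28+3\log\max\Big\{1,\frac{1-b}{1-a}\Big\}\Big). \tag{5}$$

**Remark 2.** By Lemma 6 below, $J(a,b)<h_2(a)$ whenever $b<1/2$, so interaction strictly lowers the threshold in this range. Parts (ii) and (iii) determine the limit of $T_1-T$ as $q\to\infty$ for every pair $(a,b)$. The limit is positive exactly when $b<1/2$.

**Remark 3.** Take $q=2$ and $a=b=1-p>1/2$. A node that reproduces the combined observation of an i.i.d. uniform input learns where it saw an erasure and the other node did not. By the result of [12] quoted above, this costs at least $h_2(p)\ge p\log(1/p)$, however many rounds are used. Yet (5) gives $T\le28p$. Thus the threshold is not, in general, the cost of bringing the combined observation to one node.

**Remark 4.** Several tools in the proof are borrowed. Separately concave potentials come from [12], [15]. Conditioning on the past of one output and the future of the other is used for relay channels in [7], and the comparison with an i.i.d. law is close in spirit to [8], [16]. The conversation in (ii) is that of [12], and returning a bin index after decoding is as in [9]. Intersecting two sets with a constant number of bits per element, as we do in (iv), is known to be possible [17]. The new ingredients are Lemma 7(c), which holds for every code and any number of rounds, its refinement in (iii), and the split decoder in (iv).

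The same proof covers the setting of [9].

**Corollary 5.** *Suppose that both nodes must decode. Then the threshold is at least*

$$\big(a(1-b)+b(1-a)\big)\log q+J(a,b),$$

*with equality if $\min\{a,b\}\le1/2$.*

The idea of the converse is to watch the conversation as an observer who knows the codeword. To this observer, the two erasure patterns are independent, and they stay so after every bit. We show that at rates close to $C_\infty$, in almost every position, one of the two erasure indicators must become nearly certain under a suitable conditioning. The cheapest way to reveal one of two independent bits costs $J$.

We first record the properties of

$$\rho(u,v)=h_2(u)+h_2(v)-J(u,v).$$

This function is symmetric and invariant under $u\mapsto1-u$.

**Lemma 6.** *For each $v$, the function $\rho(\cdot,v)$ is concave on $[0,1]$ and nondecreasing on $[0,1/2]$, with $\rho(0,v)=h_2(v)$ and $\rho(1/2,v)=1$. For $0<v\le1/2$, it is continuously differentiable, it is affine on $[0,v]$, and its second derivative on $[v,1/2]$ is at most $3/v$ in absolute value. Moreover,*

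$$J(u,v)\le2\big(u(1-u)v(1-v)\big)^{1/4}. \tag{6}$$

*Proof.* Since $\rho(u,0)=h_2(u)$, we may assume $0<v\le1/2$. Write $h=h_2\ln2$. Then

$$\rho(u,v)\ln 2=\begin{cases}(1-u)h(v)-u\ln v-u(1-2v),&0\le u\le v,\\ (1-v)h(u)-v\ln u-v(1-2u),&v\le u\le1/2.\end{cases}$$

The second branch has derivative $(1-v)\ln\frac{1-u}{u}-\frac vu+2v$. At $u=v$ this equals $-h(v)-\ln v-1+2v$, which is the slope of the first branch. At $u=1/2$ it vanishes. The second derivative is

$$\frac{v-u}{u^2(1-u)}\in[-2/v,\,0].$$

Reflection about $1/2$ gives all the claims on $\rho$.

In particular, $\rho(u,v)\ge\max\{h_2(u),h_2(v)\}$. Hence $J\le\min\{h_2(u),h_2(v)\}\le\sqrt{h_2(u)h_2(v)}$. The standard inequality $h_2(u)\le2\sqrt{u(1-u)}$ gives (6). ∎

Now fix a code and a protocol, and set

$$\Delta=C_\infty-\tfrac1nI(X;Y,\Pi)\ge0 .$$

For every transcript or partial transcript $\pi$, the indicator that the observations $(z,y)$ produce $\pi$ factors as $A_\pi(z)B_\pi(y)$. A bit of the relay changes only $A$, and a bit of the destination changes only $B$. Thus $Z$ and $Y$ are independent given $X$ and any initial part of $\Pi$.

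Put $V_i=(\Pi,Z_1^{i-1},Y_{i+1}^n)$ and

$$u_i=\Pr(Z_i={?}\mid X,\Pi,Z_1^{i-1}),\qquad v_i=\Pr(Y_i={?}\mid X,\Pi,Y_{i+1}^n).$$

Given $(X,V_i)$, the two erasures in position $i$ are independent, with probabilities $u_i$ and $v_i$. We write $(u,v)$ for this pair at a uniformly random position.

**Lemma 7.** *The following hold for every code and protocol.*

*(a) The link rate satisfies*

$$\begin{aligned}C_{\rm RD}&\ge\tfrac1n\big[H(\Pi\mid Y)+H(\Pi\mid Z)\big]\\&=\tfrac1n\big[I(X;\Pi\mid Y)+I(X;\Pi\mid Z)\big]+h_2(a)+h_2(b)-\mathbb E[h_2(u)+h_2(v)].\end{aligned}$$

*(b) If $\varphi$ is concave in each argument separately, then $\mathbb E\,\varphi(u,v)\le\varphi(a,b)$.*

*(c) $\mathbb E[u(1-u)v(1-v)]\le17\Delta$.*

*Proof.* (a) Expand both entropies bit by bit. A bit contributes zero to the entropy conditioned on its speaker's observation, and at most one to the other entropy. This gives the inequality.

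Next, $H(\Pi\mid Y)=I(X;\Pi\mid Y)+H(\Pi\mid X,Y)$. Since $\Pi$ is a function of $(Y,Z)$,

$$H(\Pi\mid X,Y)=I(\Pi;Z\mid X,Y)=H(Z\mid X)-H(Z\mid X,\Pi)=n\big(h_2(a)-\mathbb E\,h_2(u)\big).$$

The term $H(\Pi\mid Z)$ is treated in the same way, with the chain rule run from the last position.

(b) Fix $i$, and define $(u_i^\tau,v_i^\tau)$ using only the first $\tau$ bits of $\Pi$. By conditional independence, both coordinates are conditional probabilities given those bits and $(X,Z_1^{i-1},Y_{i+1}^n)$. So the pair is a martingale in $\tau$ that starts at $(a,b)$. At each step only the speaker's coordinate changes. Apply Jensen's inequality at each step and average over $i$.

(c) Let $\mu$ be the law of one pair of channel outputs under a uniform input. Let $Q$ be the law under which $(Y,Z)\sim\mu^{\otimes n}$ and the same protocol is run, and let $P$ be the true law.

Each position received by at least one node contributes a factor $q$ to $P(Y,Z\mid X)/Q(Y,Z)$. The other positions contribute 1. Therefore

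$$nC_\infty=\mathbb E\log\frac{P(Y,\Pi\mid X)}{Q(Y,\Pi)}+\mathbb E\log\frac{P(Z\mid X,\Pi)}{Q(Z\mid Y,\Pi)} .$$

The first term is at least $I(X;Y,\Pi)$, so the second is at most $n\Delta$.

We have $Q(z\mid y,\pi)\propto A_\pi(z)\prod_j\mu(z_j\mid y_j)$. Hence

$$Q(z_i\mid z_1^{i-1},y,\pi)\propto\mu(z_i\mid y_i)\,g_i(z_i),\qquad g_i(z_i)=\sum_{z_{i+1}^n}A_\pi(z)\prod_{j>i}\mu(z_j\mid y_j).$$

The function $g_i$ is determined by $V_i$. In particular, it does not depend on $Y_i$.

Let $Q_i^{y}$ be the law proportional to $\mu(\cdot\mid y)g_i(\cdot)$. Let $P_i$ put mass $u_i$ on $?$ and mass $1-u_i$ on $X_i$. The chain rule gives

$$\sum_{i=1}^n\mathbb E\Big[v_i\,D(P_i\|Q_i^{?})+(1-v_i)\,D(P_i\|Q_i^{X_i})\Big]\le n\Delta. \tag{7}$$

Fix a value of $(X,V_i)$ of positive probability with $0<u_i,v_i<1$, and write $x=X_i$. Since (7) is finite, $g_i(x)$ and $g_i(?)$ are positive. Also,

$$\mu(?\mid ?)=\mu(?\mid x)=a,\qquad\mu(x\mid x)=1-a,\qquad\mu(x\mid ?)=(1-a)/q.$$

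So the odds of $?$ against $x$ are $q$ times larger under $Q_i^?$ than under $Q_i^x$. For at least one of these two laws, the natural logarithm of the odds therefore differs from that of $P_i$ by some $\lambda$ with $|\lambda|\ge\lambda_0:=\frac12\ln2$.

Conditioning that law on $\{x,?\}$ can only decrease the divergence. The divergence is thus at least

$$F(\lambda)=\ln(1-u_i+u_ie^\lambda)-u_i\lambda\quad\text{nats}.$$

Now $F(0)=F'(0)=0$ and $F''(\lambda)\ge u_i(1-u_i)e^{-|\lambda|}$. In bits, the divergence is at least

$$u_i(1-u_i)\,\frac{e^{-\lambda_0}\lambda_0^2}{2\ln 2}=u_i(1-u_i)\,\frac{\ln2}{8\sqrt2}\ge\frac{u_i(1-u_i)}{17}.$$

Its weight in (7) is at least $v_i(1-v_i)$. This proves (c). ∎

*Proof of Theorem 1(i).* Write $h_2(u)+h_2(v)=\rho(u,v)+J(u,v)$. Lemmas 6 and 7(b) give $\mathbb E\rho(u,v)\le\rho(a,b)$. By (6), Jensen's inequality and Lemma 7(c),

$$\mathbb E\,J(u,v)\le2(17\Delta)^{1/4}\le5\Delta^{1/4}. \tag{8}$$

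Since $I(X;Y)\le n(1-b)\log q$, we also have

$$\tfrac1nI(X;\Pi\mid Y)\ge b(1-a)\log q-\Delta. \tag{9}$$

Substituting into Lemma 7(a) yields

$$C_{\rm RD}\ge L+\tfrac1nI(X;\Pi\mid Z)-\Delta-5\Delta^{1/4}. \tag{10}$$

Along reliable codes of rate $R$, Fano's inequality gives $\Delta\le C_\infty-R+o(1)$. Dropping the mutual information in (10) proves (4). ∎

*Proof of Theorem 1(ii).* Let $b\le1/2$. We build a single-letter conversation $U$ for a uniform input and apply (2).

For each node, call *rare* a value of its erasure indicator whose prior probability is at most $1/2$. For the destination, choose "erased". Each node has a *level*, namely the probability of its rare value given the conversation so far.

Fix $\delta>0$. As long as the levels are not both $1/2$, the node with the lower level $w$ speaks, with ties broken arbitrarily. Let $w^*\ge w$ be the other level, and put $w'=\min\{w^*+\delta,1/2\}$. If the speaker holds its rare value, it says "continue". Otherwise it says "continue" with probability

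$$\frac{w(1-w')}{w'(1-w)},$$

and "stop" with the remaining probability. Its level becomes $w'$ after "continue". It becomes $0$ after "stop", which ends this stage. If both levels reach $1/2$, the relay announces its indicator.

Finally, if the relay's indicator has become public, the relay sends $Z$. In the only other case the destination has said "stop", so it has received $X$. Hence the destination always learns the combined observation.

There are $O(1/\delta)$ steps. By Lemma 6, $\rho$ is affine in the speaker's level on $[0,w^*]$, and it is within $O(\delta^2)$ of that affine function at $w'$. The constant depends only on $a$ and $b$. Each step therefore lowers $\mathbb E\rho$ by $O(\delta^2)$. The announcement at $(1/2,1/2)$ leaves $\rho$ equal to 1.

Let $(u,v)$ be the final conditional erasure probabilities. One indicator is public at the end, so

$$\mathbb E[h_2(u)+h_2(v)]=\mathbb E\,\rho(u,v)\ge\rho(a,b)-O(\delta).$$

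Since $X\to(Y,Z)\to U$ is a Markov chain, the rate (2) equals

$$I(U;X\mid Y)+I(U;X\mid Z)+h_2(a)+h_2(b)-\mathbb E[h_2(u)+h_2(v)].$$

The first term is at most $I(Z;X\mid Y)=b(1-a)\log q$. The second is zero, because the destination uses only its erasure indicator. The rate is thus at most $L+O(\delta)$.

Now draw a codebook of rate below $C_\infty$ with i.i.d. uniform entries. On average over the codebook, the observations are i.i.d., so the destination recovers the combined observation with high probability. It then decodes. Letting $\delta\to0$ gives $T\le L$.

If $a\le1/2$, exchange the roles of the nodes. The relay decodes at cost $a(1-b)\log q+J(a,b)$. It then sends a random bin index of the message at rate $b(1-a)\log q$, as in decode-and-forward, and the destination decodes. ∎

*Proof of Corollary 5.* If the relay also decodes, then $\frac1nI(X;\Pi\mid Z)\ge R-(1-a)\log q-o(1)$. Insert this in (10) and let $R\to C_\infty$. The last scheme above lets both nodes decode when $a\le1/2$. Its mirror image does so when $b\le1/2$. ∎

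*Proof of Theorem 1(iii).* We show that with a large alphabet it no longer suffices to reveal that the destination saw an erasure.

Fix $C_{\rm RD}\in(T,T+1]$, and take codes with $\Delta\to0$ and $\Delta\le1$. Lemma 7 and (7) hold for every ordering of the positions. Throughout this proof, all quantities are averaged over a uniformly random ordering.

Let $\rho_1(u,v)$ equal $\rho(u,v)$ for $v\le1/2$ and $h_2(v)$ for $v\ge1/2$. By Lemma 6, it is concave in each argument separately. Repeating the proof of (10) with $\rho_1$ gives

$$C_{\rm RD}\ge T_1-\Delta-5\Delta^{1/4}-\mathbb E\big[h_2(u)\mathbf 1\{v>1/2\}\big]. \tag{11}$$

The last expectation is at most $\sqrt{8\,\mathbb E[vu(1-u)]}$, by $h_2(u)\le2\sqrt{u(1-u)}$ and Jensen's inequality.

Let $\xi_i$ be an input letter that maximizes $g_i$, chosen as a function of $V_i$. If $\xi_i\ne X_i$, then $Q_i^?(\xi_i)\ge Q_i^?(X_i)$. Hence $2Q_i^?(X_i)+Q_i^?(?)\le1$, which gives $D(P_i\|Q_i^?)\ge1-u_i$. Set

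$$k_i=\Pr(Z_i={?},\ \xi_i=X_i)=\mathbb E\big[u_i\mathbf 1\{\xi_i=X_i\}\big].$$

Splitting according to whether $\xi_i=X_i$ and using (7), we obtain

$$\mathbb E[vu(1-u)]\le\Delta+\frac1n\sum_{i=1}^nk_i. \tag{12}$$

To bound $k_i$, let $\tilde Y$ be a fresh output of the direct channel on the input $X$. We have

$$H(Y,Z)\ge n\big(h_2(a)+h_2(b)+C_\infty-\Delta\big).$$

Also, $H(Z_j)\le h_2(a)+(1-a)\log q$ and $H(Z_j,Y_j)\le h_2(a)+h_2(b)+C_\infty$. Subtracting the resulting bound on $H(Z,Y_{i+1}^n)$ gives

$$H(\tilde Y_1^i\mid Z,Y_{i+1}^n)=H(Y_1^i\mid Z,Y_{i+1}^n)\ge i\big(h_2(b)+a(1-b)\log q\big)-n\Delta. \tag{13}$$

The guess $\xi_i$ is a function of $(Z,Y_{i+1}^n,\Pi)$. Conditioning on whether it is correct shows that

$$H(X_i\mid Z,Y_{i+1}^n,\Pi)\le1+(a-k_i)\log q.$$

The ordering is random, so the same bound holds with $X_i$ replaced by any $X_j$ with $j\le i$. Thus

$$H(\tilde Y_1^i\mid Z,Y_{i+1}^n,\Pi)\le i\Big(h_2(b)+(1-b)\big(1+(a-k_i)\log q\big)\Big). \tag{14}$$

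The entropies in (13) and (14) differ by at most $H(\Pi\mid Z)$. By Lemma 7(a), (9) and (1), we have $H(\Pi\mid Z)\le n(2+\Delta)$. Therefore $i(1-b)(k_i\log q-1)\le4n$, and

$$k_i\le\frac{5n}{i(1-b)\log q}.$$

Use this for $i>n/\sqrt{\log q}$, and use $k_i\le1$ otherwise. This gives

$$\frac1n\sum_ik_i\le\frac{6}{(1-b)\sqrt{\log q}}.$$

Substitute into (12) and (11). Then let $\Delta\to0$ and $C_{\rm RD}\downarrow T$. The lower bound follows since $\sqrt{48}<7$, and the upper bound is (1). ∎

*Proof of Theorem 1(iv).* If $b\le1/2$, then $T=L$. If $a\le1/2<b$, then $a(1-b)\le b(1-a)$, so part (ii) gives $T\le2L$.

Assume now that $a,b>1/2$. Put $p=1-a$, $p'=1-b$ and $\bar p=\max\{p,p'\}$. Definition (3) gives $J\ge s\log(t/s)\ge0$, so

$$L\ge p/2+p\log(\bar p/p).$$

It therefore suffices to prove (5).

The scheme rests on the following observation. Once both nodes know the sum of two symbols, a relay that received either one can report the value of the second. It need not say which one it received. The destination will decode such sums layer by layer and return them to the relay.

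*The code.* Let $\ell$ be the largest integer with $2^\ell\bar p\le1$. Let $m$ be the largest nonnegative integer with $2^m\le p/\bar p^2$, or $m=0$ if there is none. Then $m\le\ell$ and $2^m>p/(2\bar p^2)$. Take $n$ divisible by $2^\ell$.

Let $x^{(0)}$ be the transmitted word. For $j=1,\dots,m$, define

$$\sigma^{(j)}_k=x^{(j-1)}_{2k-1}\oplus x^{(j-1)}_{2k},\qquad x^{(j)}_k=x^{(j-1)}_{2k}.$$

This is Arıkan's transform, applied repeatedly to its better branch. The map from $x^{(0)}$ to $(\sigma^{(1)},\dots,\sigma^{(m)},x^{(m)})$ is a bijection. The source encodes an independent message in each of these $m+1$ words.

A *$j$-interval* is one of the consecutive disjoint groups of $2^j$ positions. A node *hits* an interval if it received a symbol in it. An interval is *shared* if both nodes hit it. The probability that at least one node hits a given $j$-interval is $r_j=1-(ab)^{2^j}$.

Given $\sigma^{(1)},\dots,\sigma^{(j)}$, any symbol in the $k$-th $j$-interval determines $x^{(j)}_k$. Hence, given the earlier layers, the combined observation shows $\sigma^{(j)}_k$ whenever both halves of its interval are hit. Layer $j$ therefore sees a memoryless erasure channel of capacity $r_{j-1}^2$. The word $x^{(m)}$ sees one of capacity $r_m$.

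Use a capacity-approaching code in each layer. Since $r_j=2r_{j-1}-r_{j-1}^2$, the total rate approaches

$$\sum_{j=1}^m2^{-j}r_{j-1}^2+2^{-m}r_m=r_0=C_\infty .$$

*The conversation.* We list the expected costs per channel use. The relay hits a $j$-interval with probability at most $2^jp$. Such an interval is shared with probability at most $4^jpp'$. We also use, for $w\in[0,1]$,

$$h_2(w)\le w\log(e/w),\qquad h_2(w)+w\le w\log(2e/w)\le4w^{3/4}.$$

All three upper bounds increase with $w$.

1. The relay describes which $\ell$-intervals it hits. For each of them, the destination says whether it hits it too. The cost is at most $p\log(2e\bar p/p)+p$.

2. For $j=\ell,\dots,2$ and each shared $j$-interval, both nodes say which halves they hit. The parent of a shared interval is shared, so they find all shared $j$-intervals for $1\le j\le\ell$. The cost is at most $\sum_{j=2}^{\ell}4\cdot2^jpp'\le8p$.

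3. For $j=1,\dots,m$, the nodes know the earlier layers and proceed as follows.

   a. For each shared $j$-interval, the relay sends its view of the two corresponding entries of $x^{(j-1)}$. There are 8 possible views. Summed over $j$, the cost is at most $\sum_{j=1}^m3\cdot2^jpp'\le6p$.

   b. The relay describes the $j$-intervals in which it hits both halves, and sends $\sigma^{(j)}_k$ for each. Summed over $j$, the cost is at most $\sum_{j=1}^m2^{-j}\cdot4(2^{j-1}p)^{3/2}\le5p$.

   c. The destination now knows $\sigma^{(j)}_k$ whenever both halves are hit. Indeed, such an interval is shared, or hit only by the relay, or hit only by the destination. It decodes layer $j$ and sends that message to the relay. Since $r_{j-1}\le2^j\bar p$, the total cost is at most $\sum_{j=1}^m2^j\bar p^2\le2p$.

4. The relay sends its view of $x^{(m)}$, and the destination decodes the last layer. The cost is at most $p\log\frac{2e}{2^mp}\le p\log(4e\bar p^2/p^2)$.

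These costs sum to less than $p\big(28+3\log(\bar p/p)\big)$. The number of stages does not depend on $n$. By the law of large numbers and lossless source coding, the conversation fits this budget with probability tending to one. A union bound over the layers shows that decoding succeeds with probability tending to one. This proves (5). ∎

## IV. Numerical Results

Table I evaluates the bounds for $q=2$. Its first two rows are the channels considered in [4].

**Table I.** Link rate needed for full cooperation, in bits per channel use.

| $(\varepsilon_{\rm SD},\varepsilon_{\rm SR})$ | Cut-set bound | Lower bound $L$ | Two-way scheme | One-way threshold $T_1$ |
|---|---|---|---|---|
| (0.4, 0.2) | 0.320 | 1.029 | 1.029 | 1.042 |
| (0.85, 0.5) | 0.425 | 1.035 | 1.110 | 1.425 |
| (0.1, 0.5) | 0.050 | 0.519 | 0.519 | 1.050 |
| (0.1, 0.1) | 0.090 | 0.389 | 0.389 | 0.559 |
| (0.99, 0.99) | 0.010 | 0.039 | 0.083 | 0.091 |

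The first four rows use Theorem 1(ii). For the second channel, [4] examines the link rate $0.99125$. This is below $L$, so the cut-set rate $0.575$ cannot be approached there even with unlimited interaction.

The constant in (5) is not optimized. The last row instead uses one layer of the same code, with a tighter count. The relay first reports how many symbols it received in each pair. If it received two, it sends both. If it received one, the destination says whether it hits the pair, and if so, the relay sends the position and the value. The destination then decodes and returns $\sigma^{(1)}$. Finally, the relay sends one bit of $x^{(1)}$ for each remaining pair that it hits. With the counts and answers entropy coded, the total is

$$h_2(a)+(1-a)+a(1-a)\big(h_2(b^2)-b^2\big)+\tfrac12(1-ab)^2 .$$

## V. Concluding Remarks

We have solved Cover's problem for the erasure relay channel with a two-way link when $\varepsilon_{\rm SD}\le1/2$. For $\varepsilon_{\rm SD}>1/2$, we have located the threshold within a vanishing additive term as the alphabet grows, and within a constant factor for the binary alphabet.

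The exact threshold for a fixed alphabet and $\varepsilon_{\rm SD}>1/2$ remains open. The natural place to look for a better converse is the term $I(X;\Pi\mid Z)$ in (10). It measures what the relay learns about the message, and it is the price that the split decoder pays to keep the erasure pattern hidden. It also remains to find the threshold for a fixed number of rounds, and to treat channels other than erasure channels.
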